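# Tight Bounds for Compiling Existential-Positive Queries to Positive Bounded-Variable Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkholz and Chen determined the signatures $\sigma$ and numbers $k$ for which every existential-positive sentence that has a $k$-variable existential-positive equivalent has one of polynomial size. In all remaining cases they proved an upper bound of $2^{O(n)}$ and a lower bound of $\Omega(2^{n^\epsilon})$, the latter for negation-free targets with any fixed number of variables. We close this gap: in each of these cases the blow-up is $2^{\Theta(n)}$.

If $\sigma$ has infinitely many non-propositional symbols, or if $k\ge2$ and $\sigma$ has a symbol of arity at least two, we also determine the base of the exponential in terms of the number of disjunctions. Expanding $d$ disjunctions costs a factor $O(2^d)$. For every fixed $\epsilon>0$ we give sentences of size $O(d)$, with at most $d$ disjunctions, whose negation-free rewritings need size $2^{(1-\epsilon)d}$, even with recursion and up to a small constant times $d/\log d$ variables. For signatures of unbounded arity and $k\geq 2$, the $2^{\Omega(n)}$ bound also holds for bounded-variable targets with negation. All lower bounds are unconditional.

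## 1 Introduction

**Overview.** Existential-positive queries are built from atoms by $\wedge$, $\vee$ and $\exists$. Such a query can often be written with far fewer variables than it uses. The standard method expands it into a union of conjunctive queries and then minimises that union. The expansion can be exponentially large, and we ask how much of this cost a better method could avoid.

**Measures and their motivations.** We consider three measures of a sentence. Its *number of variables* bounds the exponent in the running time of bottom-up evaluation [Var95]. Its *size* enters that running time as a factor, so a large blow-up can cancel the gain from having few variables. Its *number of disjunctions* $d$ governs the standard method, which produces at most $2^d$ conjunctive queries. A lower bound close to $2^d$ therefore says that this method is essentially optimal in the worst case.

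### 1.1 Our contribution

Let ${\approx}\mathrm{EP}^k_\sigma$ be the class of existential-positive $\sigma$-sentences that have an existential-positive equivalent with $k$ variables. Let $\mathrm{PFO}^\ell_\sigma$ be the class of negation-free first-order $\sigma$-sentences with $\ell$ variables. We call a pair $(\sigma,k)$

- *rich* if $\sigma$ has infinitely many non-propositional symbols, or if $k\ge2$ and $\sigma$ has a symbol of arity at least two;
- *hard* if it is rich, or if $\sigma$ is infinite and has at least two non-propositional symbols.

The classification of Berkholz and Chen [BC19] says that ${\approx}\mathrm{EP}^k_\sigma$ compiles to $k$ variables in polynomial size when $(\sigma,k)$ is not hard. For hard pairs it says that every compilation to $\mathrm{PFO}^\ell_\sigma$ has size $\Omega(2^{n^\epsilon})$. Their exponent is $1/14$ for infinite signatures with two non-propositional symbols, and is unspecified for a single binary symbol. Their upper bound is $2^n\,\mathrm{poly}(n)$. We strengthen this classification in three ways.

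1. **The order of the exponent** (Theorem 4.1). For every hard pair and every fixed $\ell\ge k$, the optimal size of a compilation to $\mathrm{PFO}^\ell_\sigma$ is $2^{\Theta(n)}$. For rich pairs the lower bound is $2^{\gamma n}$ with an absolute constant $\gamma>0$. It then holds for up to $\gamma n/\log n$ variables, and for recursive negation-free targets such as Datalog.

2. **The base** (Theorem 4.2). For rich pairs and fixed $\epsilon>0$, some sentences of size $O(d)$ with at most $d$ disjunctions need size $2^{(1-\epsilon)d}$ in these targets, for up to a small constant times $d/\log d$ variables. The upper bound is $O(n2^d)$.

3. **Negation** (Theorem 6.1). If $\sigma$ has unbounded arity and $k\ge2$, the $2^{\Omega(n)}$ bound holds for full first-order logic with any fixed number of variables.

For hard pairs that are not rich, our constant in the exponent depends on $\ell$, and the bound does not cover recursion. We prove no lower bound with negation for signatures of bounded arity.

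The sentence used in [BC19] mentions every input bit of a hard monotone function. Substituting the stronger circuit bounds of [CKR22, She26] into such a reduction gives an exponent of order at most $\sqrt n$. For rich pairs we instead store the input in the database, as a set of words of logarithmic length, and the sentence only compares bits of these words. Each disjunction guesses one bit of a solution to a join, and monotone circuits are forced to pay for almost every guessed bit. We take the join over a sparse expander, so that each bit is compared a constant number of times and the sentence has linear size.

### 1.2 Related work

Conditional obstacles to this kind of compilation were found by Chen [Che14] and by Bova and Chen [BoC14]. The unconditional approach through monotone circuits is due to [BC19]. Such circuits had earlier been used for ontology-based query rewriting [GKK+14].

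Succinctness gaps between consecutive finite-variable fragments were proved by Grohe and Schweikardt [GS05] and by Vinall-Smeeth [Vin24]. Uezato and Nakamura [UN26] give a three-variable existential-positive formula with $d$ disjunctions, over $2d$ binary symbols, that needs exactly $2^d$ quantifiers in two-variable logic. This is the closest precedent for the optimality of expansion. These three results allow negation, but their hard formulas become small once the target has one more variable. Our bounds hold for every fixed number of target variables.

The circuit-theoretic tools below are of known types, and we claim no novelty for them. We prove them in order to have the exact parameters we need.

- Proposition 5.2 is a bound of the kind given by lifting theorems [GGKS18, LMM+22, dRV25]. Its proof uses the approximation method [Raz85, AB87], which is known to extend to cyclic circuits [NM95]. It also uses Rossman's robust sunflowers [Ros14] and the parity construction of [CFI92, ABD07].
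- The rank argument in Section 5.5 is an instance of the method of Pitassi and Robere [PR17], which builds on [Raz90].
- Storing partial solutions as bit vectors is the split-and-list idea [Wil05]. It was recently applied to monotone circuits in [CLSS26].

## 2 Preliminaries

### 2.1 Logic and structures

We follow the conventions of [BC19]. A signature is a possibly infinite set of relation symbols, and symbols of arity $0$ are *propositional*. Universes are non-empty, and equalities count as atoms. A formula is *positive* if it has no negation, *existential-positive* if it also has no $\forall$, and *primitive positive* if in addition it has no $\vee$.

The connectives $\wedge$ and $\vee$ are binary. The *size* $\|\varphi\|$ is the number of nodes of the syntax tree, an atom being one node. When we define a structure, all relations that we do not mention are empty. Logarithms are to base $2$.

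### 2.2 Fragments and compilation between logics

We write $\mathrm{FO}^k$, $\mathrm{PFO}^k$, $\mathrm{EP}^k$ and $\mathrm{PP}^k$ for the first-order, positive, existential-positive and primitive positive sentences with at most $k$ variables. The class ${\approx}\mathrm{EP}^k$ consists of the existential-positive sentences equivalent to one in $\mathrm{EP}^k$. A subscript fixes the signature.

A *compilation* maps each sentence of one class to an equivalent sentence of another. Its *size* at $n$ is the largest size of the image of a sentence of size $n$. Vacuous quantifiers pad a sentence to any larger size.

A *positive program* over $\sigma$ is a finite set of rules $Q(\bar x)\leftarrow\theta$. Here $Q\notin\sigma$ is an auxiliary symbol, and $\theta$ is a positive formula over $\sigma$ and the auxiliary symbols. On a finite structure, the auxiliary symbols receive the least interpretation under which every assignment that satisfies a body also satisfies its head. The program *accepts* if a designated nullary auxiliary symbol is true.

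The size of a program is the sum of $\|\theta\|+1$ over its rules. It *has $\ell$ variables* if each rule uses at most $\ell$. Datalog programs are positive programs, and a sentence $\psi\in\mathrm{PFO}^\ell$ gives a one-rule program of size $\|\psi\|+1$. A program *expresses* $\varphi$ if it accepts exactly the finite models of $\varphi$.

### 2.3 Expanders and Janson's inequality

In a graph $G=(V,E)$, let $E(v)$ be the set of edges at $v$, and let $\partial S$ be the set of edges with exactly one end in $S$. A *$(\delta,D)$-expander* is a simple $D$-regular graph in which all adjacency eigenvalues but one have absolute value less than $\delta D$.

By Friedman's theorem [Fri08], for each $\delta\in(0,1)$ there is an even $D\geq4$ such that $(\delta,D)$-expanders on $t$ vertices exist for all large $t$. Such a graph is connected. By the mixing lemma and the spectral bound on edge expansion [HLW06], it also satisfies:

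- **(E1)** Any two disjoint sets of at least $\delta t$ vertices each are joined by an edge.
- **(E2)** $|\partial S|\ge(1-\delta)D|S|/2$ whenever $|S|\le t/2$.

We use Janson's inequality in the following form [JŁR00, Theorem 2.14]. Let $W$ contain each element of a finite set independently with probability $p$, and let $T_1,\dots,T_m$ be non-empty subsets of that set. Put
$$\mu=\sum_i p^{|T_i|},\qquad \Delta=\sum_{(i,j):\,T_i\cap T_j\ne\emptyset}p^{|T_i\cup T_j|},$$
where the pairs are ordered and $i=j$ is allowed. Then the probability that no $T_i$ is contained in $W$ is at most $\exp(-\mu^2/(2\Delta))$.

## 3 Upper bounds

We record the upper bound of [BC19], counted in terms of disjunctions.

**Proposition 3.1.** *Every $\varphi\in{\approx}\mathrm{EP}^k_\sigma$ of size $n$ with $d$ disjunctions has an equivalent in $\mathrm{EP}^k_\sigma$ of size $O(n2^d)$.*

*Proof.* Both $\wedge$ and $\exists$ distribute over $\vee$. Hence $\varphi$ is equivalent to the disjunction of the at most $2^d$ primitive positive sentences $\varphi_i$ obtained by keeping one side of each disjunction. Each has size at most $n$. Delete redundant ones until no $\varphi_i$ entails another. Expanding an equivalent $\mathrm{EP}^k$-sentence in the same way gives $\varphi\equiv\bigvee_j\psi_j$ with $\psi_j\in\mathrm{PP}^k$.

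A primitive positive sentence that entails a disjunction of such sentences entails one of them [SY80]. So for each $i$ there are $j$ and $i'$ with $\varphi_i\models\psi_j\models\varphi_{i'}$. Then $i=i'$, and $\varphi_i\equiv\psi_j$. Finally, a primitive positive sentence that has an equivalent in $\mathrm{PP}^k$ has one of linear size, obtained from a tree decomposition of its core [DKV02]. ∎

## 4 Classification theorems

The proofs in this section refer to the lower bounds of Section 5.

**Theorem 4.1.** *Let $\sigma$ be a signature and let $k\ge1$.*

1. *If $(\sigma,k)$ is not hard, there is a polynomial-size compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{EP}^k_\sigma$ [BC19].*
2. *If $(\sigma,k)$ is hard, then for each fixed $\ell\ge k$, every compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{PFO}^\ell_\sigma$ has size $2^{\Omega(n)}$, and some compilation has size $2^{O(n)}$.*
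3. *There is an absolute constant $\gamma>0$ with the following property. If $(\sigma,k)$ is rich and $n$ is large enough, then there is $\varphi\in{\approx}\mathrm{EP}^k_\sigma$ of size $n$ such that every positive program with at most $\gamma n/\log n$ variables that expresses $\varphi$ has size at least $2^{\gamma n}$.*

**Theorem 4.2.** *For every $\epsilon\in(0,1)$ there is $C\geq1$ such that the following holds for every rich pair $(\sigma,k)$ and every integer $d\ge C$. There is $\varphi\in{\approx}\mathrm{EP}^k_\sigma$, with at most $d$ disjunctions and size at most $Cd$, such that every positive program with at most $d/(C\log d)$ variables that expresses $\varphi$ has size at least $2^{(1-\epsilon)d}$.*

*Proof of Theorem 4.2.* By Lemmas 5.7 and 5.8, every rich pair has codes of every length in the sense of Definition 5.5. Apply Theorem 5.6. ∎

*Proof of Theorem 4.1.* Part 1 is proved in [BC19, Section 4]. For part 3, apply Theorem 4.2 with $\epsilon=1/2$ and $d=\lfloor n/C\rfloor$, and pad the sentence to size $n$. The constant $\gamma=1/(4C^2)$ works for large $n$.

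The upper bound in part 2 is Proposition 3.1. For rich pairs, the lower bound follows from part 3. If the pair is hard but not rich, then $\sigma$ has infinitely many propositional symbols and at least two non-propositional ones, and Theorem 5.10 applies. ∎

## 5 Lower bounds

To handle recursion we allow cycles in circuits. A *circuit* is a finite directed graph with a designated output node. Each node is a source labelled by an input variable or a constant, an $\vee$-gate of arbitrary fan-in, or an $\wedge$-gate of fan-in two.

A set of nodes is *closed* if it contains each $\vee$-gate with a predecessor in the set, and each $\wedge$-gate with both predecessors in the set. On a given input, the *true* nodes form the least closed set containing the sources of value $1$. The *size* of the circuit is its number of gates.

A *projection* is a family $(\mathbf B_X)$ of structures on a common finite universe $B$, indexed by the Boolean vectors $X$ of some length. We require each fact $R(\bar b)$ to be always true, always false, or equivalent to one fixed coordinate of $X$. The next lemma extends the translation of formulas in [BC19].

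**Lemma 5.1** (from programs to circuits). *Let $(\mathbf B_X)$ be a projection, and let $\Pi$ be a positive program of size $s$ with $\ell$ variables. Some circuit of size at most $s|B|^{\ell+1}$ decides, on input $X$, whether $\Pi$ accepts $\mathbf B_X$.*

*Proof.* Create a node for each occurrence of a subformula in a rule body and each assignment in $B^\ell$ to the variables of that rule. Equalities and $\sigma$-atoms become sources, and connectives become gates of the same kind. An existential quantifier becomes an $\vee$-gate over the $|B|$ modified assignments. A universal quantifier becomes their conjunction, which takes at most $|B|$ gates.

For each auxiliary fact that is an instance of a head, add an $\vee$-gate over all body instances that derive it. An auxiliary atom in a body reads the gate of its fact, or the constant $0$ if there is none. The output is obtained in the same way from the designated symbol.

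The least closed set of nodes corresponds to the least interpretation of the auxiliary symbols. Each body node and each head contributes at most $|B|^{\ell+1}$ gates. ∎

### 5.1 Circuits for joins

Let $G=(V,E)$ be a graph and let $\Sigma$ be a set of size $N\ge 2$. The function $\mathrm{Join}_{G,\Sigma}$ has an input $X_{e,a}$ for each edge $e$ and each map $a\colon e\to\Sigma$. Its value is $1$ if and only if some $x\colon V\to\Sigma$ satisfies $X_{e,x|_e}=1$ for all $e\in E$.

**Proposition 5.2.** *Let $0<\delta\le1/10$ and $D\geq 4$, and let $G$ be a $(\delta,D)$-expander on $t$ vertices. Put $q=2^{D-1}$ and $K=\lceil12qt^2\ln(N+1)\rceil$. If $N\ge4tK$, then every circuit for $\mathrm{Join}_{G,\Sigma}$ has size at least*
$$\tfrac12\,N^{(1-3\delta)t}\,(K+1)^{-2t}.$$

Throughout this subsection, let $w=\lfloor(1-3\delta)t\rfloor$ and $M=(N+1)^t$. Since $t\geq5$, we have $w\ge2$.

**Test inputs.** For $x\colon V\to\Sigma$, let $X^x$ set exactly the variables $X_{e,x|_e}$ to $1$. This input has value $1$.

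Fix $v_0\in V$. A *label* of $v$ is a map $E(v)\to\mathbb F_2$ whose values sum to $1$ if $v=v_0$, and to $0$ otherwise. Every vertex has $q$ labels. Let $y$ choose a label $y(v,\alpha)$ of $v$ for each $(v,\alpha)\in V\times\Sigma$, independently and uniformly.

For $e=\{u,v\}$, put $X^y_{e,a}=1$ if and only if $y(u,a(u))$ and $y(v,a(v))$ agree on $e$. The input $X^y$ always has value $0$. Indeed, a solution would give one label for each vertex, with agreement on every edge, and summing their parities would give $0=1$.

**Consistent labels.** If $|J|\le w$, then $G-J$ has exactly one component $Z(J)$ with at least $\delta t$ vertices. Uniqueness follows from (E1). If there were no such component, some union of components would have size in $[\delta t,2\delta t)$. The other components would together have more than $\delta t$ vertices, again contradicting (E1). Uniqueness also gives $Z(J)\subseteq Z(I)$ for $I\subseteq J$.

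Let $|J|\le w$, and let $h=(h_v)_{v\in J}$ be a tuple of labels. Call $h$ *good* if there is $f\colon E\to\mathbb F_2$ such that

- $f|_{E(v)}=h_v$ for all $v\in J$, and
- there is exactly one vertex $u$ for which $f|_{E(u)}$ is not a label of $u$, and this vertex lies in $Z(J)$.

**Lemma 5.3.** *The empty tuple is good, and restrictions of good tuples are good. If $I\subseteq J$ and $|J|\le w$, then every good tuple on $I$ extends to a good tuple on $J$.*

*Proof.* For the empty tuple take $f=0$, noting that $Z(\emptyset)=V$. For restrictions use $Z(J)\subseteq Z(I)$.

For the extension, let $f$ witness goodness on $I$, with exceptional vertex $u$. Choose a path inside $Z(I)$ from $u$ to some $u'\in Z(J)$, and flip $f$ along it. This changes no edge at a vertex of $I$, and makes $u'$ the only exceptional vertex. As $u'\notin J$, the new map defines a good tuple on $J$. ∎

A *term* is a partial map $\rho$ from $V$ to $\Sigma$ with at most $w$ points in its domain. We view it as a set of pairs. There are at most $M$ terms. A term $\rho$ is *live* for $y$ if the tuple $(y(v,\rho(v)))_{v\in\operatorname{dom}\rho}$ is good. By Lemma 5.3, the empty term is always live, and subsets of live terms are live.

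**Lemma 5.4.** *Let $P$ be a set of more than $K^{|J|}$ terms with domain $J$. Then there is a term $\kappa$, properly contained in a member of $P$, such that*
$$\Pr_y[\kappa\text{ is live and no member of }P\text{ is live}]\le M^{-3}.$$

*Proof.* Choose an inclusion-maximal $\kappa$, with domain $I\subseteq J$, such that the set $P'$ of members of $P$ containing $\kappa$ has more than $K^{|J\setminus I|}$ elements. The empty term qualifies, so $\kappa$ exists. Put $j=|J\setminus I|$. We have $j\ge1$, because $j=0$ would imply $|P'|\le1$.

For $\rho\in P'$ let $T_\rho=\rho\setminus\kappa$. By maximality, a subset of $T_\rho$ of size $i\geq1$ lies in at most $K^{j-i}$ of these sets.

Condition on any values of the labels $y(v,\kappa(v))$, $v\in I$, that make $\kappa$ live. Extend them to a good tuple $h$ on $J$. The set
$$W=\{(v,\alpha)\in(J\setminus I)\times\Sigma : y(v,\alpha)=h_v\}$$
contains each pair independently with probability $p=1/q$. If $T_\rho\subseteq W$, then $\rho$ is live.

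In Janson's inequality for the sets $T_\rho$, we have $\mu=|P'|p^j$ and
$$\Delta\le|P'|\sum_{i=1}^j\binom jiK^{j-i}p^{2j-i}\le\mu^2\bigl((1+q/K)^j-1\bigr)\le\mu^2\cdot\frac{2tq}{K}.$$
The second step uses $|P'|>K^j$, and the third uses $tq/K\le1$. So the conditional probability that no member of $P'$ is live is at most $\exp(-K/(4tq))\le M^{-3}$. ∎

*Proof of Proposition 5.2.* Consider a circuit of size $S$ for $\mathrm{Join}_{G,\Sigma}$. We assign to every node $g$ an upward closed set $F_g$ of terms. The source $X_{e,a}$ receives all terms containing $a$. The constant $1$ receives all terms, and the constant $0$ receives none.

The sets of the gates start out empty. As long as possible, we add to the set of some gate $g$ a new term $\kappa$, together with all terms containing it, for one of the following reasons:

- (a) $g$ is an $\vee$-gate, and $\kappa$ is in the set of a predecessor;
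- (b) $g$ is an $\wedge$-gate, and $\kappa$ is in the sets of both predecessors;
- (c) the event "$\kappa$ is live and no current member of $F_g$ is live" has probability at most $M^{-3}$.

The process stops after at most $M$ steps per gate.

*Minimal terms.* In the end, each $F_g$ has at most $K^{|J|}$ minimal terms with any given domain $J$. This is clear for sources. If it failed for a gate, Lemma 5.4 would give a proper subset of a minimal term, and that subset could still be added by (c). In particular, $F_g$ has at most $(K+1)^t$ minimal terms.

*Negative inputs.* Call $y$ *bad* if it lies in the event of some step of type (c) that was performed. Then
$$\Pr[y\text{ is bad}]\le SM^{-2}.\tag{1}$$
Suppose $y$ is not bad. We show, by induction on the steps, that $g$ is true on $X^y$ whenever $F_g$ contains a live term. For input sources this holds because the labels of a good tuple agree on shared edges. For constants it is immediate. If a step adds a live term, then its $\kappa$ is live. In cases (a) and (b) we apply the induction hypothesis to the predecessors. In case (c), $F_g$ already contained a live term.

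*Positive inputs.* Call $x\colon V\to\Sigma$ *bad* if the two predecessors of some $\wedge$-gate have minimal terms $\rho$ and $\rho'$, respectively, with $\rho\cup\rho'\subseteq x$ and $|\rho\cup\rho'|>w$. For uniform $x$,
$$\Pr[x\text{ is bad}]\le S(K+1)^{2t}N^{-(w+1)}.\tag{2}$$
Suppose $x$ is not bad, and consider the nodes $g$ for which $F_g$ has a member contained in $x$. They include the sources that are true on $X^x$. They also form a closed set. For $\vee$-gates this follows from (a). For $\wedge$-gates it follows from (b), applied to the union of two minimal terms contained in $x$; this union is a term because $x$ is not bad. Hence these nodes include all true nodes, and in particular the output $o$.

*Conclusion.* If $F_o$ contains the empty term, then every $y$ is bad, because $o$ is false on $X^y$. By (1), $S\ge M^2$, which suffices. Otherwise, the probability that $x$ contains a member of $F_o$ is at most
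$$\sum_{J\ne\emptyset}(K/N)^{|J|}=(1+K/N)^t-1\le e^{1/4}-1<\tfrac12 .$$
So more than half of all $x$ are bad. The bound follows from (2) and $w+1>(1-3\delta)t$. ∎

### 5.2 From joins to sentences

The following definition collects what we need from a signature.

**Definition 5.5.** A *code of length $L$* for $(\sigma,k)$ consists of

- a tuple $\bar z$ of at most $2L+5$ variables;
- formulas $\eta(\bar z)$ and $\theta_{j,\beta}(\bar z)$, for $j\in[L]$ and $\beta\in\{0,1\}$, each a conjunction of at most four atoms over $\sigma$;
- a projection $(\mathbf C_\Omega)$ with at most $(2L+5)2^L$ elements, indexed by the characteristic vectors of the sets $\Omega\subseteq\{0,1\}^L$.

For each word $\omega\in\{0,1\}^L$, the sentence
$$\pi_\omega=\exists\bar z\Bigl(\eta(\bar z)\wedge\bigwedge_{j\in[L]}\theta_{j,\omega_j}(\bar z)\Bigr)$$
must lie in ${\approx}\mathrm{EP}^k_\sigma$, and must hold in $\mathbf C_\Omega$ exactly when $\omega\in\Omega$.

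**Theorem 5.6.** *The conclusion of Theorem 4.2 holds, with $C$ depending only on $\epsilon$, for every pair $(\sigma,k)$ that has codes of every length.*

*Proof.* Put $\delta=\epsilon/10$, and choose $D$ as in Section 2.3. We assume that $d$ is large in terms of $\epsilon$. Let
$$b=\lceil(6/\delta)\log d\rceil,\qquad t=\lfloor d/b\rfloor,\qquad\Sigma=\{0,1\}^b,\qquad N=2^b,$$
and let $G=(V,E)$ be a $(\delta,D)$-expander with $V=[t]$.

*The circuit bound.* The number $K$ of Proposition 5.2 is $O_\epsilon(d^2)$, so $K+1\le d^3$. Hence $4tK\le N$ and $(K+1)^2\le d^6\le N^\delta$. Every circuit for $\mathrm{Join}_{G,\Sigma}$ therefore has size at least
$$\tfrac12N^{(1-4\delta)t}\ge2^{(1-4\delta)(d-b)-1}\ge2^{(1-5\delta)d}.\tag{3}$$

*The sentence.* Since $|E|=Dt/2\le N$, we can give the edges distinct names $\langle e\rangle\in\{0,1\}^b$. For $e=\{u,v\}$ with $u<v$, and for $a\colon e\to\Sigma$, define the concatenation
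$$\omega(e,a)=\langle e\rangle\,a(u)\,a(v)\in\{0,1\}^{3b}.$$
In this word, bit $i$ of $a(u)$ has position $j(e,u,i)=b+i$, and bit $i$ of $a(v)$ has position $j(e,v,i)=2b+i$.

Take a code of length $L=3b$, and a separate copy $\bar z_e$ of its variables for every edge. Define
$$\varphi=\exists(\bar z_e)_{e\in E}\Biggl(\;\bigwedge_{e\in E}\Bigl(\eta(\bar z_e)\wedge\bigwedge_{i\in[b]}\theta_{i,\langle e\rangle_i}(\bar z_e)\Bigr)\;\wedge\bigwedge_{v\in V,\;i\in[b]}\;\bigvee_{\beta\in\{0,1\}}\;\bigwedge_{e\in E(v)}\theta_{j(e,v,i),\beta}(\bar z_e)\Biggr).$$
This sentence has $tb\le d$ disjunctions and size $O(Dtb)=O_\epsilon(d)$.

Choosing one side of every disjunction amounts to choosing a map $x\colon V\to\Sigma$. Since the tuples $\bar z_e$ are disjoint,
$$\varphi\equiv\bigvee_{x\colon V\to\Sigma}\;\bigwedge_{e\in E}\pi_{\omega(e,x|_e)}.\tag{4}$$
In particular, $\varphi\in{\approx}\mathrm{EP}^k_\sigma$.

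*The reduction.* For an input $X$ of the join, put $\Omega(X)=\{\omega(e,a):X_{e,a}=1\}$ and $\mathbf B_X=\mathbf C_{\Omega(X)}$. The words $\omega(e,a)$ are distinct, so $(\mathbf B_X)$ is a projection. It has at most $(6b+5)N^3\le N^4$ elements. By (4), $\mathbf B_X\models\varphi$ if and only if $\mathrm{Join}_{G,\Sigma}(X)=1$.

Suppose that a positive program of size $s$ with $\ell\geq 1$ variables expresses $\varphi$. Lemma 5.1 and (3) give
$$s\cdot2^{4b(\ell+1)}\ge2^{(1-5\delta)d}.$$
We have $b\le(7/\delta)\log d$. So if $\ell\le\delta^2d/(56\log d)$, then $4b(\ell+1)\le8b\ell\le\delta d$, and thus $s\ge2^{(1-6\delta)d}\ge2^{(1-\epsilon)d}$. It remains to choose $C$ large enough. ∎

### 5.3 Signatures with infinitely many non-propositional symbols

**Lemma 5.7.** *If $\sigma$ has infinitely many non-propositional symbols and $k\ge1$, then $(\sigma,k)$ has codes of every length.*

*Proof.* Choose distinct non-propositional symbols $U_{j,\beta}$, and write $U_{j,\beta}(z)$ for $U_{j,\beta}(z,\dots,z)$. Use a single variable $z$. Let $\eta$ be $z=z$, and let $\theta_{j,\beta}$ be $U_{j,\beta}(z)$. Then $\pi_\omega\in\mathrm{PP}^1$.

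The structure $\mathbf C_\Omega$ has universe $\{0,1\}^L$, and $U_{j,\beta}(\omega)$ holds exactly when $\omega\in\Omega$ and $\omega_j=\beta$. This is a projection. The only possible witness for $\pi_\omega$ is $\omega$, and it is a witness exactly when $\omega\in\Omega$. ∎

With this code, the sentence of Theorem 5.6 has only $Dt/2=O_\epsilon(d/\log d)$ variables. Reducing their number by a large enough constant factor already forces size $2^{(1-\epsilon)d}$.

### 5.4 Signatures having an at least binary symbol

Simulating each $U_{j,\beta}$ by its own subformula would cost more than a constant per bit. We avoid this by writing a whole word along one oriented path of bounded height. Such paths are a standard source of homomorphically incomparable digraphs [HN04].

**Lemma 5.8.** *If $\sigma$ has a symbol $R$ of arity at least two and $k\ge2$, then $(\sigma,k)$ has codes of every length.*

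*Proof.* Write $u\to v$ for $R(u,v,\dots,v)$. Let $\bar z=(z_0,\dots,z_{2L+4})$, and define
$$\begin{aligned}
\eta&=(z_0\to z_1)\wedge(z_1\to z_2)\wedge(z_{2L+2}\to z_{2L+3})\wedge(z_{2L+3}\to z_{2L+4}),\\
\theta_{j,0}&=(z_{2j}\to z_{2j+1})\wedge(z_{2j+2}\to z_{2j+1}),\\
\theta_{j,1}&=(z_{2j+1}\to z_{2j})\wedge(z_{2j+1}\to z_{2j+2}).
\end{aligned}$$
The atoms of $\pi_\omega$ describe an orientation $\mathbf P_\omega$ of the path $z_0,\dots,z_{2L+4}$. Quantifying along the path, with two variable names in alternation, gives an equivalent of $\pi_\omega$ in $\mathrm{PP}^2$.

Let $\mathbf C_\Omega$ be the disjoint union of all paths $\mathbf P_\omega$, with the edges of $\mathbf P_\omega$ deleted when $\omega\notin\Omega$. This is a projection with $(2L+5)2^L$ elements. Since $\mathbf P_\omega$ is connected, $\pi_\omega$ holds in $\mathbf C_\Omega$ exactly when there is a homomorphism $h\colon\mathbf P_\omega\to\mathbf P_{\omega'}$ for some $\omega'\in\Omega$. It remains to show that such a homomorphism forces $\omega=\omega'$.

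Assign levels to the vertices of each path so that $z_0$ has level $0$ and every edge goes up by one. Then $z_0$ is the only vertex of level $0$, $z_{2L+4}$ is the only vertex of level $4$, and all other levels lie in $\{1,2,3\}$. For $j\in[L]$, the vertex $z_{2j+1}$ has level $3$ if bit $j$ is $0$, and level $1$ otherwise.

By connectedness, $h$ shifts all levels by the same amount, and this amount must be zero. So $h$ fixes both ends. Its image is a walk of $2L+4$ steps between two vertices at distance $2L+4$ in the underlying undirected path. Hence $h(z_i)=z_i$ for all $i$. Comparing the levels of the vertices $z_{2j+1}$ gives $\omega=\omega'$. ∎

### 5.5 Infinite signatures with two distinct non-propositional symbols

In the remaining case the input is stored in propositional symbols, and we use the tree shape of the target sentence. The next lemma adapts Spira's balancing argument [Spi71] to the monotone game of Karchmer and Wigderson [KW90].

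**Lemma 5.9.** *Let $\psi\in\mathrm{PFO}^\ell$ have size $s$, and fix an interpretation of the non-propositional symbols on $\{0,1\}$. Alice receives an expansion $\mathbf A\models\psi$, and Bob receives an expansion $\mathbf B\not\models\psi$. There is a deterministic protocol with $O(2^\ell\log(s+1))$ bits whose transcript determines a propositional symbol that is true in $\mathbf A$ and false in $\mathbf B$.*

*Proof.* Write $\theta(\mathbf A)\subseteq\{0,1\}^\ell$ for the set of assignments that satisfy $\theta$ in $\mathbf A$. We allow formulas to have fixed sets of assignments as additional leaves. The players maintain a commonly known positive formula $\theta$ with $\theta(\mathbf A)\not\subseteq\theta(\mathbf B)$, starting with $\psi$.

Suppose $\theta$ has size $m\ge18$. Take a lowest node whose subtree has size more than $2m/3$, and let $\theta'$ be the largest subformula at one of its children. Its size is between $m/3-1/2$ and $2m/3$. The players exchange $\theta'(\mathbf A)$ and $\theta'(\mathbf B)$, which takes $2^{\ell+1}$ bits.

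If $\theta'(\mathbf A)\not\subseteq\theta'(\mathbf B)$, they continue with $\theta'$. Otherwise they replace this occurrence of $\theta'$ by the leaf $\theta'(\mathbf A)$. This leaves $\theta(\mathbf A)$ unchanged and can only shrink $\theta(\mathbf B)$. In both cases the invariant is kept, and the new size is at most $2m/3+3/2\le3m/4$.

Once $m<18$, the players exchange the values of the propositional symbols in $\theta$. By monotonicity, one of these is true in $\mathbf A$ and false in $\mathbf B$. ∎

**Theorem 5.10.** *Let $\sigma$ have infinitely many propositional symbols and at least two non-propositional symbols. For every fixed $\ell\ge1$, each compilation from ${\approx}\mathrm{EP}^1_\sigma$ to $\mathrm{PFO}^\ell_\sigma$ has size $2^{\Omega(n)}$.*

*Proof.* Let $G=(V,E)$ be a $(1/2,D)$-expander on $t$ vertices, with $D\ge4$ fixed and $t$ large. By (E2), $|\partial S|\ge|S|$ for $|S|\le t/2$. Put $\Sigma=\{0,1\}^8$ and $N=256$.

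Let $U_0,U_1$ be distinct non-propositional symbols, used as unary symbols as in Lemma 5.7. Choose distinct propositional symbols $P_{v,a}$ for $v\in V$ and $a\colon E(v)\to\Sigma$. Define
$$\varphi_t=\exists(z_{e,i})_{e\in E,\,i\in[8]}\;\bigwedge_{v\in V}\;\bigvee_{a\colon E(v)\to\Sigma}\Bigl(P_{v,a}\wedge\bigwedge_{e\in E(v),\,i\in[8]}U_{a(e)_i}(z_{e,i})\Bigr).$$
This sentence has size $O(t)$. No atom has two distinct variables, so expansion shows that $\varphi_t\in{\approx}\mathrm{EP}^1_\sigma$. On the universe $\{0,1\}$, with $U_\beta$ interpreted as $\{\beta\}$, the sentence says that some $x\colon E\to\Sigma$ makes all symbols $P_{v,x|_{E(v)}}$ true.

*The game.* Fix signs $c_v\in\{\pm1\}$ with $\prod_vc_v=-1$. Alice receives $x\colon E\to\Sigma$, and makes exactly the symbols $P_{v,x|_{E(v)}}$ true. Bob receives $y\colon E\times\Sigma\to\{\pm1\}$, and makes $P_{v,a}$ true exactly when
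$$\prod_{e\in E(v)}y(e,a(e))=c_v.$$
Alice's structure satisfies $\varphi_t$. Bob's does not, since multiplying the equations of a solution over all $v$ would give $1=-1$.

Suppose that $\varphi_t$ has an equivalent in $\mathrm{PFO}^\ell$ of size $s$. By Lemma 5.9, the pairs $(x,y)$ can be partitioned into at most $2^m$ rectangles, where $m=O(2^\ell\log(s+1))$, such that each rectangle has a common answer $P_{v,a}$. For $F\subseteq E$, define the real matrix
$$\chi_F(x,y)=\prod_{e\in F}y(e,x(e)).$$
Its row $x$ depends only on $x|_F$, so its rank is at most $N^{|F|}$. On a rectangle with answer $P_{v,a}$ we have $\chi_{E(v)}=-c_v$.

*The rank bound.* Put $r=\lfloor t/4\rfloor$ and $c_S=\prod_{v\in S}c_v$, and let
$$H=\sum_{S\subseteq V,\;|S|\le r}c_S\,\chi_{E\setminus\partial S}.$$
Row $x$ of $H$ is a multilinear polynomial in the signs $y(e,\alpha)$. Its only monomial of degree $|E|$ comes from $S=\emptyset$, and this monomial determines $x$. Distinct multilinear monomials are linearly independent functions of $y$. Therefore $H$ has rank $N^{|E|}$.

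Now restrict $H$ to a rectangle on which $\chi_{E(v)}=-c_v$. For $v\notin S$ we have $\partial(S\cup\{v\})=\partial S\mathbin{\triangle}E(v)$. So if also $|S|<r$, the summands for $S$ and $S\cup\{v\}$ cancel on this rectangle. Only sets with $|S|=r$ and $v\notin S$ remain, and these satisfy $|\partial S|\ge r$. The restriction thus has rank at most $2^tN^{|E|-r}$.

Since rank is subadditive, $N^{|E|}\le2^m2^tN^{|E|-r}$. This gives $m\ge8r-t\ge t-6$, and hence $\log(s+1)=\Omega(t/2^\ell)$. For a given large $n$, choose $t=\Theta(n)$ with $\|\varphi_t\|\le n$, and pad. ∎

## 6 Compilability to fragments with negation

If arities are unbounded, the restriction to positive targets can be removed for every number of variables. The reason is that an atom with few variables can inspect only few tuples of a two-element structure.

**Theorem 6.1.** *Let $\sigma$ have symbols of arbitrarily large arity. For every $d\ge1$ there is $\varphi\in{\approx}\mathrm{EP}^2_\sigma$, with $d$ disjunctions and size $5d+3$, such that for all $\ell\ge2$, every equivalent sentence in $\mathrm{FO}^\ell_\sigma$ has at least $2^{d-\ell+2}$ distinct atoms. Consequently, for fixed $\ell\ge k\ge2$, the optimal size of a compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{FO}^\ell_\sigma$ is $2^{\Theta(n)}$.*

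*Proof.* Choose $R\in\sigma$ of arity at least $d+2$, and let
$$\varphi=\exists x\,\exists y\,\exists z_1\cdots\exists z_d\Bigl(R(x,y,z_1,\dots,z_d,x,\dots,x)\wedge\bigwedge_{i\in[d]}(z_i=x\vee z_i=y)\Bigr).$$
Expanding the disjunctions and eliminating the equalities leaves only the variables $x$ and $y$. So $\varphi\in{\approx}\mathrm{EP}^2_\sigma$.

Let $\mathbf B$ have universe $\{0,1\}$ and empty relations. For $\omega\in\{0,1\}^d$, obtain $\mathbf B_\omega$ by adding the single tuple $\tau_\omega=(0,1,\omega,0,\dots,0)$ to $R$. Then $\varphi$ holds in each $\mathbf B_\omega$ and fails in $\mathbf B$.

Let $\psi\in\mathrm{FO}^\ell_\sigma$ be equivalent to $\varphi$. Say that an atom $R(\bar u)$ *sees* $\omega$ if some assignment maps $\bar u$ to $\tau_\omega$. If no atom of $\psi$ sees $\omega$, then by induction every subformula has the same satisfying assignments in $\mathbf B$ and in $\mathbf B_\omega$. This is impossible, so every $\omega$ is seen.

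An atom sees at most $2^{\ell-2}$ words, because its first two variables must be distinct and must receive $0$ and $1$. This proves the bound on the number of atoms. The last statement follows by padding and Proposition 3.1. ∎

Allowing negation for *all* hard pairs would require a major circuit lower bound.

**Proposition 6.2.** *Let $\sigma$ consist of two unary symbols and infinitely many propositional symbols. If every language in $\mathsf{NP}$ has polynomial-size Boolean formulas, then there is a polynomial-size compilation from ${\approx}\mathrm{EP}^1_\sigma$ to $\mathrm{FO}^1_\sigma$.*

*Proof.* Every $\sigma$-structure is homomorphically equivalent to a substructure with one element for each realised unary type, and there are four such types. So the truth of an existential-positive sentence $\varphi$ of size $n$ depends on at most $n+4$ bits: the values of its propositional symbols, and the set of realised types. Each bit is defined by a constant-size sentence in $\mathrm{FO}^1$.

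Given $\varphi$ and these bits, deciding truth is in $\mathsf{NP}$. Take a polynomial-size Boolean formula for this problem, fix the inputs that encode $\varphi$, and substitute the defining sentences for the other inputs. ∎
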